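\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}

\title{Forecasting from partial observations in the sliding mask model:\\ minimax error and horizon up to logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

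\begin{document}
\maketitle

\begin{abstract}
The sliding mask model describes $N$ nonnegative time series by writing their windows, taken with stride $P$, as convex combinations of $K$ archetypes. Its known guarantees concern the archetypes, and they require identifiability, small noise and a fully observed past. We determine how well the future can be predicted without these requirements. We assume that the windows are longer than $K$ strides, and that the series stay in $[0,1]$ and keep following the model after the $T$ observed dates. The noise is Gaussian with a fixed variance, and each entry is observed independently with probability $q$. Up to logarithmic factors, the minimax mean squared forecast error is then $\min\{1,K(N+P+K)/(qNT)\}$ at every horizon up to $T/K$, and no method is consistent beyond that horizon. A convex program attains the same bound with $N+P+K\sqrt{NP}$ in place of $N+P+K$. For $P=q=1$, $T\ge K^{2+\varepsilon}$ and polynomially related dimensions, no polynomial-time one-step forecaster improves on it by a power of $N$, assuming the bipartite planted clique conjecture.
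\end{abstract}

\section{Introduction}

We consider $N$ time series with values in $[0,1]$, observed at $T$ dates with noise and missing entries. We ask how accurately, and how far ahead, they can be forecast in the sliding mask model of De Castro and Mencarelli \cite{DM}.

Fix a stride $P\ge1$ and write $T=BP$. Time is cut into blocks of $P$ dates, and $M_b\in\R^{N\times P}$ holds the noiseless values of all series on block $b$. The past is $M_1,\dots,M_B$. The target is $M_{B+h}$, where $1\le h\le B$ is the horizon.

\begin{definition}[Archetypal series]
The \emph{sliding mask matrix} with windows of $W$ blocks is obtained by stacking the matrices $[M_b,\dots,M_{b+W-1}]$, $b\ge1$. An \emph{archetypal factorization} writes it as $\mathbf W\mathbf H$ with $\mathbf W\ge0$, $\mathbf W\mathbf 1=\mathbf 1$ and $\mathbf H\ge0$. The $K$ rows of $\mathbf H$ are the \emph{archetypes}. We denote by $\cA_K$ the set of series with values in $[0,1]$ that have such a factorization for every $W$.
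\end{definition}

\begin{definition}[Bounded series of order $K$]
A sequence of real matrices has \emph{order} at most $K$ if it can be written $M_b=A\Lambda^{b-1}\Gamma$ with $\Lambda\in\R^{K\times K}$. We denote by $\cM_K$ the set of such $N\times P$ sequences whose entries lie in $[0,1]$ for $b\le2B$.
\end{definition}

Nothing is assumed about the eigenvalues of $\Lambda$ or the conditioning of $A,\Lambda,\Gamma$. A factorization for a single $W>K$ already forces order at most $K$ (Proposition~\ref{prop:link}), so $\cA_K\subset\cM_K$. We prove upper bounds on the larger class and lower bounds on the smaller one.

\begin{definition}[Observations and risk]
Independent $\mathcal N(0,\sigma^2)$ noise is added to each entry of $M_1,\dots,M_B$. Each noisy entry is then observed independently with probability $q\in(0,1]$. The parameters $K$, $q$ and $\sigma>0$ are known. The \emph{risk} of a forecast $\widehat M$ is $\E\|\widehat M-M_{B+h}\|_F^2/(NP)$. We write $\cR_h(\mathcal C)$ for the minimax risk over a class $\mathcal C$.
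\end{definition}

\subsection{Statistical guarantees for the forecast block}

The theory in \cite{DM} controls the forecast by recovering $\mathbf W$ and $\mathbf H$. It needs a quantitatively unique factorization, a convex hull that is not flat, and noise of small total norm. Its constants depend on the unknown series, and it covers the case where only the forecast block is missing. We control the forecast directly, with absolute constants.

\paragraph{Contributions} Up to logarithmic factors, and for a fixed $\sigma$, our results are the following.
\begin{itemize}
\item At horizons $h\lesssim B/K$, the future of a series in $\cM_K$ is a stable function of its past (Theorem~\ref{thm:stable}).
\item At these horizons the minimax risk over both classes is
\[
\min\Big\{1,\ \frac{K(N+P+K)}{qNT}\Big\}
\]
(Theorem~\ref{thm:minimax}). The term $K(N+P)$ counts the parameters of the model. The term $K^2$ has another origin: $K$ components that are too weak to be detected can add up in phase at the target date.
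\item At horizons $h\gtrsim B/K$ the minimax risk is bounded below by a constant (Theorem~\ref{thm:horizon}).
\item For $h\lesssim B/K$, a convex program has risk $K(N+P+K\sqrt{NP})/(qNT)$ (Theorem~\ref{thm:algo}). For $P=q=h=1$ and $T\ge K^{2+\varepsilon}$, this is essentially optimal in polynomial time under the bipartite planted clique conjecture (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Notation}

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
\[
v=\frac{\sigma^2+\mathbf 1_{\{q<1\}}}{q},\qquad L=\log(3NT+\sigma^{-2}),\qquad m=\lfloor B/2\rfloor,\qquad \kappa=\lceil6000KL\rceil .
\]
Thus $L\ge1$, $NT\le e^L$ and $v\ge e^{-L}$. The Fourier grid is $\F=\{2\pi j/B:0\le j<B\}$. A \emph{filter} is a sequence $G=(G_t)_{1\le t\le m}$ of real square matrices. We set
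\[
(M*G)_b=\sum_tM_{b-t}G_t,\qquad \widetilde G(\omega)=\sum_tG_te^{-\ii\omega t},\qquad \|G\|_F^2=\sum_t\|G_t\|_F^2 .
\]

\subsection{Related Works}

\paragraph{Low-rank forecasting} The robustness theorem of \cite{DM} builds on Javadi and Montanari \cite{JM}. Hankel completion methods are reviewed in \cite{GU}. For multivariate singular spectrum analysis with random missing entries, Agarwal, Alomar and Shah \cite{AAS} obtain a forecast error of order $1/\sqrt{\min(N,T)T}$ at fixed rank. Their bound is averaged over dates and uses spectral assumptions, though it allows non-Gaussian noise and approximate models. For $P=1$ and fixed $K$ and $q$, ours is $1/T$ up to logarithms, for every $N$ and at a prescribed date.

\paragraph{Unknown linear recurrences} Estimation of one fully observed series through a data-driven filter goes back to Juditsky and Nemirovski; see \cite{HJNO15,HJNO18}. Ostrovskii \cite{O} obtained the near-minimax denoising rate. He also showed that a one-sided filter reproducing a signal of order $K$ exactly may need squared norm of order $K^2/T$, against $K/T$ for a two-sided filter. Proposition~\ref{prop:filter} shows that approximate reproduction of bounded signals avoids this loss, up to a logarithm, also for matrix filters. Its proof borrows the averaging of filters from \cite{O} and self-convolution from \cite{HJNO15}. Its determinant step is the potential argument of online regression \cite{APS}, and is close in spirit to \cite{SKLV}.

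\paragraph{Sparse linear functionals} If all frequencies lie on a grid, forecasting resembles estimating the sum of a sparse vector \cite{CCT}. For the sum of $K$ nonzero columns in $\R^N$, Collier and Dalalyan \cite{CD} obtain squared error $K^2+KN$ by a combinatorial search and $K^2\sqrt N+KN$ by group thresholding, up to logarithms. These are the closest analogues of our rates for $P=1$. In our setting there is no known sparsifying basis, entries are missing, and the target lies outside the observation window.

\section{Stability and estimation guarantees}

\subsection{From archetypes to series of order $K$}

\begin{proposition}\label{prop:link}
Suppose that the series take values in $[0,1]$ and have an archetypal factorization for one window length $W\ge2$. Then $M\in\cM_K$ in each of the following cases:
\begin{enumerate}
\item[(a)] the archetypes deprived of their last block are affinely independent;
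\item[(b)] $W>K$.
\end{enumerate}
\end{proposition}

Case (a) follows from the internal radius assumption of \cite{DM} when a whole block is forecast. Case (b) is the classical Kronecker argument and has no geometric condition.

\subsection{Stability without uniqueness}

Our standing assumption relates the horizon to the length of the past.

\begin{assumption}\label{ass}
$B\ge10^4\,hKL$.
\end{assumption}

It implies $\kappa\le B$ and $B+h+m\le2B$. We have not optimized the constant.

\begin{definition}[Admissible filters]
Let $\cG$ be the convex set of filters, of a given matrix size, such that
\[
G_t=0\ \text{ for }t<h,\qquad \max_{\omega\in\F}\|\widetilde G(\omega)\|\le16,\qquad \sum_{\omega\in\F}\|\widetilde G(\omega)\|_*\le\kappa .
\]
\end{definition}

By Parseval's identity, every $G\in\cG$ satisfies
\begin{equation}\label{eq:l2}
\|G\|_F^2\le16\kappa/B .
\end{equation}

\begin{proposition}[Forecasting filters]\label{prop:filter}
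Under Assumption~\ref{ass}, for every sequence $(D_b)_{b\ge1}$ of order at most $2K$, with blocks of any size, there is $G\in\cG$ such that
\[
\|D_b-(D*G)_b\|_F\le e^{-10L}\max_{|b'-b|\le m}\|D_{b'}\|_F\qquad\text{for all }b>m .
\]
\end{proposition}

The bounds defining $\cG$ do not depend on the size of the blocks. This is what allows a gain from pooling series.

\begin{theorem}[Stability of the forecast]\label{thm:stable}
Under Assumption~\ref{ass}, all $M,M'\in\cM_K$ satisfy
\[
\|M_{B+h}-M'_{B+h}\|_*\le C\sqrt{\frac{KL}{B}}\Big(\sum_{b\le B}\|M_b-M'_b\|_F^2\Big)^{1/2}+e^{-9L}.
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:filter} to $D=M-M'$, whose blocks have norm at most $\sqrt{NP}$ up to time $2B$. Then use $\|D_{B+h-t}G_t\|_*\le\|D_{B+h-t}\|_F\|G_t\|_F$, the Cauchy--Schwarz inequality and \eqref{eq:l2}.
\end{proof}

\begin{remark}
Some control after the target date is necessary. The sequence $M_b=\delta^{B+h-b}$ has order one and equals $1$ at the target date, while its past vanishes as $\delta\to0$.
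\end{remark}

\subsection{Minimax error and horizon under partial observations}

\begin{theorem}[Minimax forecast error]\label{thm:minimax}
Let $K\ge2$. Under Assumption~\ref{ass},
\[
\frac c{L^2}\min\Big\{1,\frac{\sigma^2}{q}\,\frac{K(N+P+K)}{NT}\Big\}\ \le\ \cR_h(\cA_K)\ \le\ \cR_h(\cM_K)\ \le\ CL^4\,v\,\frac{K(N+P+K)}{NT}.
\]
\end{theorem}

Since the minimax risk is at most $1$, the bounds match up to logarithms if $\sigma$ is bounded below, and for every $\sigma$ if $q=1$. The rate does not depend on $h$. The next result shows that the range of horizons in Assumption~\ref{ass} is optimal up to a factor $CL^2$.

\begin{theorem}[Forecast horizon]\label{thm:horizon}
If $100LB/K\le h\le B$, then $\cR_h(\cA_K)\ge1/8$.
\end{theorem}

\subsubsection*{Limitations and Discussion}
Deterministic patterns of missing entries are not covered. When $q<1$ and $\sigma\to0$, the two bounds of Theorem~\ref{thm:minimax} do not match. Finally, the estimator behind its upper bound is an exhaustive search, which motivates the next section.

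\section{Forecasting in polynomial time}

\subsection{A convex program over filters}

Transposing all blocks preserves $\cM_K$, the observation scheme and the product $NT$. We therefore assume $N\ge P$ in this subsection.

We first split the data into three independent samples. Let $q'=1-(1-q)^{1/3}\in[q/3,q]$. For an observed entry with value $Y$, draw three independent Bernoulli$(q')$ variables $o_1,o_2,o_3$, conditioned on not all being zero. Draw also independent standard Gaussians $\zeta_1,\zeta_2,\zeta_3$, with average $\bar\zeta$. The corresponding entry of the array $Z^a$ is
\[
o_a\big(Y+\sqrt3\,\sigma(\zeta_a-\bar\zeta)\big)/q',\qquad a=1,2,3,
\]
and unobserved entries are set to zero. Unconditionally, the three masks are independent, and the three noises are independent $\mathcal N(0,3\sigma^2)$. Hence $Z^1,Z^2,Z^3$ are independent arrays with mean $(M_b)_{b\le B}$.

\begin{algorithm}[ht]
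\caption{Forecasting with a debiased filter}\label{alg}
\begin{algorithmic}[1]
\State Set $\lambda=C_0L^5vB\sqrt{NP}$, where $C_0$ is a large absolute constant, and
\[
J(G)=\sum_{m<b\le B}\big\langle Z^1_b-(Z^1*G)_b,\ Z^2_b-(Z^2*G)_b\big\rangle+\lambda\|G\|_F^2 .
\]
\State If the quadratic function $J$ is not convex, return $0$.
\State Compute $G^\sharp\in\cG$ with $J(G^\sharp)\le\min_\cG J+v$.
\State Return $(Z^3*G^\sharp)_{B+h}$, with entries clipped to $[0,1]$.
\end{algorithmic}
\end{algorithm}

Step 2 is an eigenvalue computation and Step 3 is a semidefinite program, so the algorithm runs in polynomial time. The cross product in $J$ removes the bias that noisy regressors cause in least squares, as the corrected Gram matrix does in \cite{LW}. Convexity is not automatic, and a main point of the proof is that it holds with this small value of $\lambda$.

\begin{theorem}\label{thm:algo}
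Under Assumption~\ref{ass}, the risk of Algorithm~\ref{alg} on $\cM_K$ is at most
\[
CL^7\,v\,\frac{K(N+P+K\sqrt{NP})}{NT}.
\]
\end{theorem}

\subsection{A computational lower bound}

We use the following conjecture of Brennan and Bresler \cite{BB}.

\begin{assumption}[Bipartite planted clique]\label{ass:bpc}
Let $N,d\to\infty$ be polynomially related, with $k_1=o(\sqrt N)$ and $k_2=o(\sqrt d)$. No randomized polynomial-time test distinguishes, with error tending to zero, an $N\times d$ matrix of independent fair bits from such a matrix in which a uniformly chosen $k_1\times k_2$ submatrix is set to one.
\end{assumption}

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,1)$ and $P=q=\sigma=h=1$. Let $N,K,T\to\infty$ be polynomially related, with $T\ge K^{2+\varepsilon}$. Under Assumption~\ref{ass:bpc}, no randomized polynomial-time forecaster has risk $O\big(N^{-\varepsilon}K^2/(\sqrt N\,T)\big)$ uniformly on $\cA_K$.
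\end{theorem}

As usual in such reductions, sampling from explicit one-dimensional densities is treated as exact; see \cite{MW} for discretization.

\section{Discussion and Conclusion}

In the regime of Theorem~\ref{thm:hard}, and up to factors $N^{o(1)}$, the best forecast errors are
\[
\frac KT\Big(1+\frac KN\Big)\ \text{ without computational limits},\qquad
\frac KT\Big(1+\frac K{\sqrt N}\Big)\ \text{ in polynomial time},
\]
the second under Assumption~\ref{ass:bpc}. Pooling therefore lowers the error from $K^2/T$ to $K/T$. The full gain takes about $K$ series in principle and about $K^2$ series in polynomial time.

The bounds are the same on $\cA_K$ and $\cM_K$. With long windows, the worst-case error is thus governed by the order and the bounded range of the series, and identifying the archetypes is unnecessary. We leave open the exact logarithmic factors and the best polynomial-time rate for $P>1$ or $q<1$.

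\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:link}}

(a) Let $w_b\in\R^{N\times K}$ hold the weights of the windows starting at $b$. Let $\mathbf H^-$ and $\mathbf H^+$ be $\mathbf H$ without its last and without its first block. Consecutive windows overlap, so $w_{b+1}[\mathbf H^-,\mathbf 1]=w_b[\mathbf H^+,\mathbf 1]$. By affine independence, $[\mathbf H^-,\mathbf 1]$ has a right inverse. Hence $w_{b+1}=w_b\Lambda$ for a fixed $\Lambda$, and $M_b=w_b\Gamma$ where $\Gamma$ is the first block of $\mathbf H$.

(b) The first $W$ block columns of the infinite matrix $(M_{b+j-1})_{b,j\ge1}$ have rank at most $K<W$. One of them therefore lies in the span of the preceding ones. This relation holds for every $b$, so it can be shifted to all later block columns, and the infinite matrix has rank at most $K$. Deleting the first block maps its row space into itself. Take for $\Lambda$ the matrix of this map in a basis. \qed

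\subsection{Proof of Proposition~\ref{prop:filter}}

Let the blocks $D_b=A\Lambda^{b-1}\Gamma$ have $P'$ columns. Put $s=\lfloor m/(4h)\rfloor$, $w=2hs$ and $\epsilon=e^{-30L}$. Assumption~\ref{ass} gives $B/12\le w\le m/2$ and $s\ge248KL$.

\medskip\noindent\textbf{Step 1: a determinant bound.}
The rows of every window $[D_b,\dots,D_{b+w-1}]$ lie in the row space of $[\Gamma,\Lambda\Gamma,\dots,\Lambda^{w-1}\Gamma]$, which has dimension at most $2K$. Let $\Pi$ be the orthogonal projector onto this space, and let $\Sigma=I+\Pi/\epsilon$.

Divide the $w$ block positions into $s$ consecutive groups of $2h$. Block Gram--Schmidt orthogonalization gives a matrix $F$, upper triangular with respect to the groups and with identity diagonal blocks, such that
\[
F^\top\Sigma F=\operatorname{diag}(I+Q_1,\dots,I+Q_s).
\]
Let $F_g$ consist of the columns of group $g$, and let $F'_g$ be its part above the diagonal. Then $Q_g=F_g'^\top F'_g+\epsilon^{-1}F_g^\top\Pi F_g\succeq0$. Since $\det F=1$,
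\[
\sum_{g\le s}\log(1+\tr Q_g)\le\log\det\Sigma\le2K\log(1+1/\epsilon)\le62KL .
\]
So at least half of the groups have $\log(1+\tr Q_g)\le124KL/s\le1/2$. Call them good. They satisfy
\[
\tr Q_g\le\delta:=248KL/s\le1 .
\]

\medskip\noindent\textbf{Step 2: averaging.}
Let $\cJ$ be the set of block positions in the second halves of the good groups, so $|\cJ|\ge w/4$. For $j\in\cJ$, let $f_j\in\R^{wP'\times P'}$ consist of the columns of $F$ at position $j$. Define $G^j_t$ as minus the block of $f_j$ at position $j-t$, for $1\le t<j$. This filter is supported on $h<t<w$. Let $G^\circ$ be the average of the $G^j$. Each good group contributes $h$ positions, so convexity gives
\begin{equation}\label{eq:avg}
\|G^\circ\|_F^2\le\delta/h=496KL/w\le\kappa/B .
\end{equation}

We have $D_b-(D*G^j)_b=[D_{b-j+1},\dots,D_{b-j+w}]\,\Pi f_j$ and $\|\Pi f_j\|_F^2\le\epsilon$. Hence $R=D-D*G^\circ$ satisfies, for $b\ge w$,
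\begin{equation}\label{eq:bias}
\|R_b\|_F\le\sqrt{w\epsilon}\max_{|b'-b|<w}\|D_{b'}\|_F .
\end{equation}

The matrix $F_\cJ=[f_j]_{j\in\cJ}$ satisfies $F_\cJ^\top F_\cJ\preceq F_\cJ^\top\Sigma F_\cJ\preceq2I$. Moreover,
\[
I-\widetilde{G^\circ}(\omega)=\frac1{|\cJ|}\,[e^{\ii\omega}I,\dots,e^{\ii\omega w}I]\sum_{j\in\cJ}f_je^{-\ii\omega j}.
\]
The right-hand side has norm at most $\sqrt{2w/|\cJ|}\le\sqrt8$. Thus $\|\widetilde{G^\circ}(\omega)\|\le4$ for all $\omega$, and also $\|G^\circ_t\|\le4$ for all $t$.

\medskip\noindent\textbf{Step 3: self-convolution.}
Define $G$ by $\widetilde G=(\widetilde{G^\circ})^2$. Its lags lie in $[2h,2w]\subset[h,m]$, and $\|\widetilde G(\omega)\|\le16$. By \eqref{eq:avg},
\[
\sum_{\omega\in\F}\|\widetilde G(\omega)\|_*\le\sum_{\omega\in\F}\|\widetilde{G^\circ}(\omega)\|_F^2=B\|G^\circ\|_F^2\le\kappa .
\]
So $G\in\cG$. Finally $D-D*G=R+R*G^\circ$, and \eqref{eq:bias} gives the claim because $5w\sqrt{w\epsilon}\le e^{-10L}$. \qed

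\subsection{Proof of Theorem~\ref{thm:minimax}: upper bound}

We control each singular value of the forecast error by its own family of linear tests on the past.

\medskip\noindent\textbf{Step 1: the tests.}
For $1\le j\le\min(N,P,2K)$, let $\mathcal T_j$ be the set of arrays $\Psi=(\Psi_b)_{b\le B}$ with $\|\Psi\|_F^2\le\kappa/B$ that have the form
\[
\Psi_b=\frac1B\operatorname{Re}\sum_{k=1}^\kappa e^{\ii\omega_k(B+h-b)}\,U\alpha_k\beta_k^\top V^\top .
\]
Here $U\in\R^{N\times j}$ and $V\in\R^{P\times j}$ have orthonormal columns, $\omega_k\in\F$, and $\alpha_k,\beta_k$ are unit vectors of $\mathbb C^j$. Let $D$ be a difference of two elements of $\cM_K$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $D_{B+h}$. We claim that
\begin{equation}\label{eq:kyfan}
s_1+\dots+s_j\le16\sup_{\Psi\in\mathcal T_j}\langle\Psi,D\rangle+e^{-9L}.
\end{equation}

Let $U,V$ hold the $j$ leading singular vectors of $D_{B+h}$. The $j\times j$ sequence $D'_b=U^\top D_bV$ has order at most $2K$, and $\tr D'_{B+h}=s_1+\dots+s_j$. Let $G$ be its filter from Proposition~\ref{prop:filter}. Up to an error $e^{-9L}$, this trace equals
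\[
\tr(D'*G)_{B+h}=\sum_{\omega\in\F}\tr\big(\Delta(\omega)\widetilde G(\omega)\big),\qquad \Delta(\omega)=\frac1B\sum_{b\le B}D'_b\,e^{\ii\omega(B+h-b)}.
\]
The identity is Fourier inversion on the period $h\le t<B+h$.

By von Neumann's trace inequality and the definition of $\cG$, the sum is at most $16$ times the sum of the $\kappa$ largest singular values of $\bigoplus_\omega\Delta(\omega)$. Write these singular values as $\alpha_k^\top\Delta(\omega_k)\beta_k$. Their sum is $\langle\Psi,D\rangle$ for an array $\Psi$ of the above form. Its $\kappa$ complex summands are orthogonal and each has squared norm $1/B$, so $\Psi\in\mathcal T_j$. This proves \eqref{eq:kyfan}.

\medskip\noindent\textbf{Step 2: discretization and noise.}
There are $B^\kappa$ choices of frequencies. For each, $\Psi$ is an $e^{CL}$-Lipschitz function of $j(N+P+4\kappa)$ real parameters in $[-1,1]$. So $\mathcal T_j$ contains an $e^{-10L}$-net $\mathcal N_j$ for the Frobenius norm with
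\[
\log|\mathcal N_j|+10L\le d_j:=Cj(N+P+\kappa)L .
\]
Put $\tau_j=\sqrt{v\kappa d_j/B}$, and note that $\tau_j\ge e^{-L}$.

Let $Z$ be the array of observations divided by $q$, with zeros at missing entries. If $q=1$, put $\Psi^\circ=\Psi$. If $q<1$, obtain $\Psi^\circ$ from $\Psi\in\mathcal N_j$ by setting to zero the entries of modulus larger than $\rho_j=\sqrt{q\kappa/(Bd_j)}$. The sum of the moduli of the deleted entries is at most $\kappa/(B\rho_j)\le\tau_j$. In both cases,
\[
\mathbb P\big(|\langle\Psi^\circ,Z-M\rangle|>C\tau_j\big)\le2e^{-d_j}.
\]
For $q=1$ this is the Gaussian tail bound. For $q<1$ it is Bernstein's inequality with the moments \eqref{eq:mom} of Lemma~\ref{lem:bern}, because $\rho_jd_j\sqrt{v/q}=\tau_j$. By a union bound, with probability at least $1-4Ke^{-10L}\ge1-v/(NT)$, we have $|\langle\Psi^\circ,Z-M\rangle|\le C\tau_j$ for all $j$ and all $\Psi\in\mathcal N_j$.

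\medskip\noindent\textbf{Step 3: the estimator.}
Choose $M'$ in a countable dense subset of $\cM_K$ so as to minimize
\[
\max_j\max_{\Psi\in\mathcal N_j}|\langle\Psi^\circ,Z-M'\rangle|/\tau_j
\]
up to an additive $1$, and forecast $M'_{B+h}$. On the event of Step 2, $D=M-M'$ satisfies $|\langle\Psi^\circ,D\rangle|\le C\tau_j$ on $\mathcal N_j$. The past entries of $D$ lie in $[-1,1]$. Undoing the truncation and the discretization therefore gives $\sup_{\mathcal T_j}\langle\Psi,D\rangle\le C\tau_j$.

By \eqref{eq:kyfan}, $js_j\le C\tau_j$. Since $D_{B+h}$ has rank at most $2K$,
\[
\|D_{B+h}\|_F^2\le C\,\frac{v\kappa(N+P+\kappa)L}{B}\sum_{j\le2K}\frac1j\le CL^4\,\frac{vK(N+P+K)}{B}.
\]
Outside that event the normalized loss is at most $1$. Dividing by $NP$ concludes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: lower bound}

We use the two-point bound. If two laws are within Kullback--Leibler divergence $1/2$ and their parameters differ by $a$, then the Bayes quadratic risk under the uniform prior is at least $a^2/8$.

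\medskip\noindent\textbf{Step 1: the terms $KN$ and $KP$.}
Let $k=K-1$, and let $\chi_b$ be the indicator of $b\equiv B+h\pmod k$. Take $M_b[i,r]=\theta_i\chi_b$ with independent $\theta_i$ uniform on $\{0,a\}$, where $a^2=\min\{1,\sigma^2k/(2qT)\}$. There are at most $K$ distinct windows, so $M\in\cA_K$. Each $\theta_i$ appears in at most $2T/k$ past entries, so its two values give divergence at most $1/2$. The risk is at least $a^2/8$.

The same argument applies to $M_b[i,r]=\theta_r\chi_b$, with $NB$ in place of $T$. Therefore
\[
\cR_h(\cA_K)\ge c\min\{1,\sigma^2K(N+P)/(qNT)\}.
\]
This proves the theorem when $K=O(L^2)$. From now on $K/L^2$ exceeds a large constant, and we use moment matching as in \cite{LNS}.

\medskip\noindent\textbf{Step 2: two priors.}
Put $n=2B$. Choose an integer $d\le CL$ with $n(d!)^{-1/2}\le0.04$, and let $\beta=K/(100dn)$. By Bernstein's inequality for polynomials, $|p(0)-p(-\beta)|\le2d\beta\sup_{[-1,1]}|p|$ whenever $\deg p\le d$. By the Hahn--Banach theorem, $p(0)-p(-\beta)=\int p\,\mathrm d\nu$ for a signed measure $\nu$ on $[-1,1]$ of total variation at most $2d\beta$. Taking $p=1$ shows that $\nu_+$ and $\nu_-$ have the same mass, at most $d\beta$. The probability measures
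\[
\pi_0\propto\delta_0+\nu_-,\qquad\pi_1\propto\delta_{-\beta}+\nu_+
\]
thus have the same first $d$ moments.

Under hypothesis $e\in\{0,1\}$, draw $x_1,\dots,x_n$ independently from $\pi_e$. Let all entries of $M_b$ equal
\[
\frac12+a\sum_{l=1}^n(x_l+e\beta)\cos\frac{2\pi l(B+h-b)}n,\qquad a=\min\Big\{\frac1{2K},\frac\sigma{5\sqrt{qNT}}\Big\}.
\]
Each coefficient $x_l+e\beta$ is bounded by $2$ and is nonzero with probability at most $d\beta$. By Markov's inequality and Lemma~\ref{lem:cos}, $M\in\cA_K$ with probability at least $0.96$.

The mean of the target differs by $an\beta$ between the two hypotheses, and its variance is at most $4a^2nd\beta$. By Chebyshev's inequality, the target is within $an\beta/4$ of its mean with probability at least $1-6400d^2/K\ge0.96$.

\medskip\noindent\textbf{Step 3: the past does not separate the priors.}
For $1\le b\le B$ the $n$ cosines sum to zero, so the shift $e\beta$ does not affect the past. With probability at least $0.96$, at most $25qNT$ entries are observed. Fix such a mask, and replace $\pi_0$ by $\pi_1$ one coordinate at a time.

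Given the other coordinates, a sufficient statistic for $x_l$ has law $\mathcal N(\rho x_l,1)$ with $\rho\le1$. Its density relative to $\mathcal N(0,1)$ is $\sum_j(\rho x_l)^j\mathrm{He}_j/j!$, where $\mathrm{He}_j$ are the Hermite polynomials. By orthogonality and moment matching, one replacement costs at most $(\sum_{j>d}1/j!)^{1/2}\le(d!)^{-1/2}$ in total variation. The two laws of the data are therefore within $0.08$.

Given a forecast, decide for the hypothesis whose target mean is nearer to the average of its entries. Under one of the hypotheses this test errs with probability at least $0.46$. With probability at least $0.38$, we then have both $M\in\cA_K$ and a loss of at least $(an\beta/4)^2$. Hence
\[
\cR_h(\cA_K)\ge c\,a^2K^2/d^2\ge cL^{-2}\min\{1,\sigma^2K^2/(qNT)\}.
\]
Together with Step 1, this is the claimed bound. \qed

\subsection{Proof of Theorem~\ref{thm:horizon}}

Put $n=3B$, $\ell=\lceil3n/h\rceil$, $p=\lceil4L\rceil$ and
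\[
\phi(x)=\Big(\frac{\sin(\ell x/2)}{\ell\sin(x/2)}\Big)^{2p}.
\]
This is an even trigonometric polynomial of degree $d=p(\ell-1)$, with $0\le\phi\le\phi(0)=1$. It is at most $9^{-p}$ for $\pi h/n\le|x|\le\pi$. Also $2d+1\le20pB/h\le K$.

Let $x_k=2\pi k/(2d+1)$ for $0\le k\le2d$, and $S=\sum_k\phi(x_k)^2\ge1$. Averaging over the $x_k$ integrates trigonometric polynomials of degree at most $2d$ exactly. Hence $\sum_k\phi(x-x_k)$ and $\sum_k\phi(x-x_k)^2$ do not depend on $x$, and there is a function $f$ such that
\[
f(x+y)=\frac1S\sum_k\phi(x-x_k)\,\phi(y+x_k)\qquad\text{for all }x,y .
\]
By Cauchy--Schwarz, $0\le f\le f(0)=1$. Let all entries of $M_b$ equal $f(2\pi(b-B-h)/n)$. The last display is an archetypal factorization of its windows, with weights proportional to $\phi(x-x_k)$. So $M\in\cA_K$.

For $1\le b\le B$, the argument of $f$ is at distance at least $2\pi h/n$ from $2\pi\mathbb Z$. One factor of each term is then at most $9^{-p}$, so the past entries are at most $20pB\,9^{-p}$. The divergence from the zero series is at most $NT(20pB)^281^{-p}/(2\sigma^2)\le1/2$, while the targets differ by $1$. The two-point bound concludes the proof. \qed

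\subsection{Proof of Theorem~\ref{thm:algo}}

Recall that $N\ge P$. The loss is at most $1$, so we may assume $v\le BP$. This implies $1/q\le BP$.

Let $\mathcal I=\{m+1,\dots,B\}$. For an array $Z$, let $y(Z)$ be the vertical stack of the blocks $Z_b$, $b\in\mathcal I$, and let $S(Z)=(Z_{b-t})_{b\in\mathcal I,\,1\le t\le m}$. We identify a filter with the vertical stack of its blocks. Put
\[
E^a=Z^a-M,\quad y_a=y(E^a),\quad S_a=S(E^a),\quad r(G)=y(M)-S(M)G,\quad \mu=L^5vB\sqrt{NP}.
\]
The matrix $\bar S=[y(M),S(M)]$ has rank at most $K$. Let $U$ hold its left singular vectors with singular value at least $e^{-10L}$, and let $\Pi=UU^\top$. Then $\|(I-\Pi)\bar S\|\le e^{-10L}$.

\medskip\noindent\textbf{Step 1: noise bounds.}
We apply Lemma~\ref{lem:bern} at most $CB^3$ times. The bounds of this step therefore hold together on an event $\mathcal E$, depending only on $Z^1,Z^2$, of probability at least $1-Cv/(NT)$.

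For $a=1,2$, every interval $\mathcal I'\subset[1,B]$ and every $\omega\in\F$, inequality \eqref{eq:bern} gives
\begin{equation}\label{eq:eta}
\Big\|\sum_{b\in\mathcal I'}e^{\ii\omega b}E^a_b\Big\|\le\eta:=CL\sqrt{vBN}.
\end{equation}
The matrix $S_a$ is a submatrix of the block circulant generated by $E^a$, so $\|S_a\|\le\eta$.

Apply \eqref{eq:lag} with $V=U$, using Lemma~\ref{lem:deloc}. Apply it also conditionally on $E^1$ with $V=S_1$. In that case $\sum_be^{\ii\omega b}V_b$ consists of $m$ blocks bounded by \eqref{eq:eta}, so its Frobenius norm is at most $\sqrt{BP}\,\eta$. We obtain
\begin{equation}\label{eq:quad}
\|\Pi S_a\|^2\le CL^5vBP\le C\mu,\qquad\|S_1^\top S_2\|\le CL\sqrt{vBP}\,\eta\le C\mu .
\end{equation}

Next regard $Q=S_1^\top y_2$ as a filter. Then $\widetilde Q(\omega)=\sum_{b\in\mathcal I}V_b^\top E^2_b$, where $V_b=\sum_te^{-\ii\omega t}E^1_{b-t}$ has norm at most $\eta$. Conditionally on $E^1$, this is a sum as in \eqref{eq:bern} with $s^2\le BP\eta^2$ and coefficients of norm at most $\eta$. So $\|\widetilde Q(\omega)\|\le C\mu$ on $\F$, and the same holds for $S_2^\top y_1$. Parseval's identity and the nuclear norm constraint in $\cG$ give
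\begin{equation}\label{eq:lin}
|\langle S_1G,y_2\rangle|+|\langle S_2G,y_1\rangle|\le C\mu\kappa/B\qquad\text{for all }G\in\cG .
\end{equation}

\medskip\noindent\textbf{Step 2: convexity.}
Write $u=S(M)G$. The quadratic part of $J$ is
\[
\|u\|_F^2+\langle u,(S_1+S_2)G\rangle+\langle S_1G,S_2G\rangle+\lambda\|G\|_F^2 .
\]
Split $u$ into $\Pi u$ and $(I-\Pi)u$, and note that $e^{-10L}\eta\le C\mu$. By \eqref{eq:quad}, the quadratic part is at least
\[
\|u\|_F^2-C\sqrt\mu\,\|u\|_F\|G\|_F+(\lambda-C\mu)\|G\|_F^2 .
\]
Fix $C_0=\lambda/\mu$ large enough that this is nonnegative. Then $J$ is convex on the event $\mathcal E$.

\medskip\noindent\textbf{Step 3: the residual on the past.}
For $G\in\cG$, let $n_a=y_a-S_aG$ and $r=r(G)$. Then
\[
J(G)=\|r\|_F^2+\langle r,n_1+n_2\rangle+\langle n_1,n_2\rangle+\lambda\|G\|_F^2 .
\]
By \eqref{eq:l2}, \eqref{eq:quad} and \eqref{eq:lin}, the last two terms sum to $\langle y_1,y_2\rangle$ up to $C\mu\kappa/B$. The same bounds give $\|\Pi n_a\|_F\le\|\Pi y_a\|_F+C\sqrt{\mu\kappa/B}$. Finally $\|(I-\Pi)r\|_F\le e^{-10L}\sqrt{P+16}$ and $\|n_a\|_F\le(\sqrt{BP}+4)\eta$, and the product of these two bounds is at most $Cv$. Therefore, for all $G\in\cG$,
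\[
\big|J(G)-\langle y_1,y_2\rangle-\|r(G)\|_F^2\big|\le\tfrac12\|r(G)\|_F^2+\Xi,\qquad \Xi=C\Big(\|\Pi y_1\|_F^2+\|\Pi y_2\|_F^2+\frac{\mu\kappa}B\Big).
\]
Proposition~\ref{prop:filter} applied to $M$ gives a filter in $\cG$ with $\|r\|_F^2\le NTe^{-20L}\le v$. Comparing $G^\sharp$ with it yields $\|r(G^\sharp)\|_F^2\le C\Xi$ on $\mathcal E$. Since $\Pi$ is deterministic and has rank at most $K$, we have $\E\|\Pi y_a\|_F^2\le CvKP$. Hence $\E\,\Xi\le CL^6vK\sqrt{NP}$.

\medskip\noindent\textbf{Step 4: the residual at the target date.}
For $b>m$, the residual $R=M-M*G^\sharp$ equals
\[
R_b=A\Lambda^{b-m-1}\Big(\Lambda^m\Gamma-\sum_t\Lambda^{m-t}\Gamma G^\sharp_t\Big).
\]
It therefore has order at most $K$. By \eqref{eq:l2}, $\|R_b\|_F\le5e^L$ for $m<b\le2B$. Since $B+h-m>m$, Proposition~\ref{prop:filter} applies to $R$ at time $B+h$, and its filter only involves blocks $R_b$ with $b\in\mathcal I$. Thus
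\[
\|R_{B+h}\|_F\le4\sqrt{\kappa/B}\,\|r(G^\sharp)\|_F+5e^{-9L},
\]
and $\E\big[\|R_{B+h}\|_F^2\mathbf 1_{\mathcal E}\big]\le CL^7vK^2\sqrt{NP}/B$.

Before clipping, the forecast error is $(E^3*G^\sharp)_{B+h}-R_{B+h}$. The array $E^3$ is independent of $G^\sharp$, so the first term has conditional mean squared norm at most $CvN\|G^\sharp\|_F^2\le CvN\kappa/B$. Clipping does not increase the error. Dividing by $NP$ and adding $\mathbb P(\mathcal E^c)$ concludes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Put $n=T+1$, $d=\lfloor T/2\rfloor$, $k_1=\lceil N^{(1-\varepsilon)/2}\rceil$, $k_2=\lfloor K/4\rfloor$ and $\gamma=1/\log(NT)$. Then $k_1=o(\sqrt N)$ and $k_2=o(\sqrt d)$. Consider an instance of the problem in Assumption~\ref{ass:bpc}.

We turn bits into Gaussians as in \cite{MW}. Let $\varphi$ be the standard normal density, and let $f_1$ be the density of $\mathcal N(\gamma,1)$ conditioned on $|x|\le1/(2\gamma)$. On that interval $\varphi(x-\gamma)\le e^{1/2}\varphi(x)$, so $f_0=2\varphi-f_1$ is a density for large $NT$. Replace each bit $e$ by a sample $g_{il}$ from $f_e$. A fair bit becomes exactly $\mathcal N(0,1)$. A planted bit becomes $\mathcal N(\gamma,1)$ up to total variation $e^{-c/\gamma^2}$, and these errors sum to $o(1)$.

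The vectors $\big(\sqrt{2/n}\cos(2\pi lb/n)\big)_{b\le n}$, $1\le l\le d$, are orthonormal. Complete them to an orthonormal basis of $\R^n$. Define series $i$ as $1/2$ plus the vector with coordinates $g_{i1},\dots,g_{id}$ in this basis, followed by fresh standard Gaussians. Give the first $T$ dates to the forecaster.

Without planting, the data follow our model with $M\equiv1/2$. With a planted set $I_1\times I_2$, they follow it, up to $o(1)$ in total variation, with
\[
M_b[i]=\frac12+\gamma\sqrt{2/n}\ \mathbf 1_{\{i\in I_1\}}\sum_{l\in I_2}\cos(2\pi lb/n).
\]
This belongs to $\cA_K$ by Lemma~\ref{lem:cos}, since $n\ge2K^2$ eventually. At the target date $b=n$,
\[
\Delta^2:=\frac1N\Big\|M_n-\frac12\mathbf 1\Big\|_F^2=\frac{2\gamma^2k_1k_2^2}{nN}\ge c\gamma^2N^{-\varepsilon/2}\frac{K^2}{\sqrt N\,T}.
\]
A forecaster as in the statement has risk $o(\Delta^2)$. Declare a planted submatrix when $\|\widehat M-\frac12\mathbf 1\|_F\ge\sqrt N\Delta/2$. By Markov's inequality this test has vanishing error, which contradicts Assumption~\ref{ass:bpc}. \qed

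\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:cos}
Let $M_b[i,r]=\frac12+u_i\sum_{l\le k}a_l\cos(\omega_l(b-b_0))$ with $k\le K/4$, $|u_i|\le1$ and $|a_l|\le1/K$. Then $M\in\cA_K$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Index the blocks of a window by $j$. By the addition formula, each window is $\frac12$ plus a combination of the $2k$ patterns $\cos(\omega_lj)$ and $\sin(\omega_lj)$. The moduli of the coefficients sum to at most $2k/K\le\frac12$. The window is thus a convex combination of the $4k$ vectors $\frac12\pm\frac12\cos(\omega_lj)$ and $\frac12\pm\frac12\sin(\omega_lj)$, whose entries lie in $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:bern}
Let $E$ be $Z-M$ or $Z^a-M$. Its entries $E_\alpha$ are independent and centered, and
\begin{equation}\label{eq:mom}
\E|E_\alpha|^k\le k!\,C^kv\,(v/q)^{(k-2)/2}\qquad(k\ge2).
\end{equation}
Suppose that $1/q\le BP$. For fixed matrices of dimensions at most $e^L$, each of the following holds with probability at least $1-e^{-20L}$. First, with $s^2=\max\{\|\sum_\alpha D_\alpha D_\alpha^*\|,\|\sum_\alpha D_\alpha^*D_\alpha\|\}$,
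\begin{equation}\label{eq:bern}
\Big\|\sum_\alpha E_\alpha D_\alpha\Big\|\le CL\sqrt v\,\Big(s+\sqrt{BP}\max_\alpha\|D_\alpha\|\Big).
\end{equation}
Second, if $V$ is a vertical stack of real blocks $V_b$, $b\in\mathcal I$, with $N$ rows each, then
\begin{equation}\label{eq:lag}
\|V^\top S(E)\|\le CL\sqrt v\,\Big(\sqrt{BP}\,\|V\|+\max_{\omega\in\F}\Big\|\sum_{b\in\mathcal I}e^{\ii\omega b}V_b\Big\|_F\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $q=1$ the entries are Gaussian with variance at most $3v$. For $q<1$, the $k$-th absolute moment of an entry of $Z$ or $Z^a$ is at most $k!\,C^kq^{1-k}(1+\sigma^2)^{k/2}$, and centering costs a factor $2^k$. This gives \eqref{eq:mom}.

The matrix Bernstein inequality \cite[Theorem~6.2]{T} concerns independent centered Hermitian $d\times d$ matrices with $\E X_\alpha^k\preceq\frac{k!}2\theta^{k-2}A_\alpha^2$ for all $k\ge2$. It bounds $\mathbb P(\lambda_{\max}(\sum X_\alpha)\ge x)$ by $d\exp\big(-x^2/(2\|\sum A_\alpha^2\|+2\theta x)\big)$. Apply it to the Hermitian dilations of $E_\alpha D_\alpha$. Since $\sqrt{v/q}\le\sqrt{vBP}$, this gives \eqref{eq:bern}.

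For \eqref{eq:lag}, write $S(E)=\sum_{b,i,r}E_b[i,r]\,O_{bir}$. Each $O_{bir}$ is a partial permutation matrix, and $\sum O_{bir}O_{bir}^\top=mP\,I$. So the coefficients $V^\top O_{bir}$ have norm at most $\|V\|$, and their first variance term is at most $BP\|V\|^2$. For the second one, set $V_b=0$ outside $\mathcal I$ and let $z=(z_{t,r})$ be a unit vector. Then
\[
\sum_{b,i,r}\|V^\top O_{bir}z\|^2=\sum_r\sum_{b\le B}\Big\|\sum_{t\le m}z_{t,r}V_{b+t}\Big\|_F^2 .
\]
The index $b+t$ may be read modulo $B$, because $V_1=\dots=V_m=0$. By Parseval's identity, the sum is at most $\max_{\omega\in\F}\|\sum_be^{\ii\omega b}V_b\|_F^2$. Now apply \eqref{eq:bern}.
\end{proof}

The last lemma says that the signal space contains only about $P$ directions at any one frequency. The trivial bound would be $BK$ in place of $L^3BP$.

\begin{lemma}\label{lem:deloc}
Let $U$ be as in the proof of Theorem~\ref{thm:algo}, with blocks $U_b$, $b\in\mathcal I$. For every $\omega$,
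\[
\Big\|\sum_{b\in\mathcal I}e^{\ii\omega b}U_b\Big\|_F^2\le CL^3BP .
\]
\end{lemma}

\begin{proof}
Let $k=\lceil25L\rceil$. For a power of two $\ell$, remove the last $k(\ell-1)$ points of $\mathcal I$. Let $\chi_\ell$ be the indicator of what remains, convolved $k$ times with the uniform law on $\{0,\dots,\ell-1\}$. Then $\chi_\ell$ is supported in $\mathcal I$, takes values in $[0,1]$, and equals $1$ on all but $2k\ell$ points of $\mathcal I$ at most. Also $\chi_1=\mathbf 1_{\mathcal I}$, and $\chi_\ell=0$ for $\ell>B$. So $\mathbf 1_{\mathcal I}$ is the sum of at most $CL$ weights $w=\chi_\ell-\chi_{2\ell}$ with $\ell\le B$. It suffices to show that $Y=\sum_bw_be^{\ii\omega b}U_b$ satisfies $\|Y\|_F\le C\sqrt{LBP}$ for each of them.

Since $U$ has orthonormal columns, $\|Y\|\le\|w\|_2\le2\sqrt{k\ell}$.

We now show that $Y$ is close to a matrix of small rank. Let $\widehat w(x)=\sum_bw_be^{\ii xb}$. If $x$ is at distance at least $2\pi/\ell$ from $2\pi\mathbb Z$, the Fourier transforms of the uniform laws of lengths $\ell$ and $2\ell$ have modulus at most $1/2$. For such $x$, $|\widehat w(x)|\le2B\,2^{-k}$.

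Write $U=\bar SQ$ with $\|Q\|\le e^{10L}$. Expand $M_b=\sum_{\theta\in\F}c_\theta e^{\ii\theta b}$ for $1\le b\le B$; the entries of the $N\times P$ matrices $c_\theta$ have modulus at most $1$. Then
\[
Y=\sum_{\theta\in\F}\widehat w(\omega+\theta)\,c_\theta\,[I,e^{-\ii\theta}I,\dots,e^{-\ii\theta m}I]\,Q .
\]
Each term has rank at most $P$. At most $3B/\ell$ values of $\omega+\theta$ lie within $2\pi/\ell$ of $2\pi\mathbb Z$. The other terms have total Frobenius norm at most $2B^22^{-k}\sqrt{NT}\,e^{10L}\le1$. Therefore
\[
\|Y\|_F\le\sqrt{3BP/\ell}\,\big(2\sqrt{k\ell}+1\big)+1\le C\sqrt{LBP}.\qedhere
\]
\end{proof}

\end{document}
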